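# An Exact Hierarchy for Real-Time Networks of Tape Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavane (2013) showed that a real-time agent with $k$ tapes can outperform every agent with $k-1$ tapes in a suitable environment, and remarked that transducers can be pipelined without lengthening their time period. We determine exactly when one wiring of finitely many transducers, with linear single-head tapes, can replace another in real time. This is possible if and only if the second wiring can be copied into the first, tape for tape, with duplication allowed. Neither a constant-factor speed-up nor a sublinear latency permits any further replacement. In particular, no pipeline of $(k-1)$-tape transducers, however long, simulates a certain $k$-tape transducer. For every wiring we also construct a computable environment in which the wirings that can replace it earn the maximum reward in every cycle. Every agent with any other wiring, even a probabilistic one, is almost surely rewarded only finitely often.

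**Keywords:** real-time computation, reinforcement learning, multitape transducers, pipelines, lower bounds

## 1. Introduction

An agent that must act at every step of its execution is limited by what its hardware can do in one step. Gavane (2013) built this constraint into a measure of intelligence and asked how performance depends on parallel processing capability. Theorem 17 of that paper gives, for each $k$, a computable environment in which some $k$-tape agent is optimal and no $(k-1)$-tape agent is.

The same paper observes that the speed of light bounds the size of a single finite control, and that a *pipeline* of transducers escapes this bound because signals need only travel one stage per step. This raises a question that the tape hierarchy does not answer: can a long pipeline of small transducers replace a large one? The environment of Theorem 17 is no obstacle. It asks for $k$ stacks, each driven directly by the input, and $k$ one-tape machines can maintain these without communicating with one another.

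Earlier lower bounds in this area exploit a shortage of storage devices. Rabin (1963) separated one tape from two in real time, and Aanderaa (1974) separated $k-1$ tapes from $k$. Paul, Seiferas, and Simon (1981) gave an information-theoretic proof, Vitányi (1984) derived hierarchies for other devices, and Paturi et al. (1990) treated probabilistic simulators. Okechukwu (2027) determined the cost of simulating $t$ steps of $k$ tapes on-line with $p$ tapes, for $k>p\ge2$, as $\Theta(t\log t/\log\log t)$. None of these bounds applies to a pipeline, which may have far more tapes than the machine it simulates. The lower bound of Pippenger and Fischer (1979) allows any number of tapes, but requires all head movements to be independent of the input.

Composition has been studied for finite automata (Krohn and Rhodes, 1965) and for tree and two-way transducers (Engelfriet, 1982). Those theories do not concern real-time access to work tapes. We know of no earlier classification of real-time machines by the direction in which information flows between their tapes.

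In this paper we give such a classification. The *architecture* of a network records which tapes can influence which others. One architecture *covers* another if it has room for copies of all the other's tapes, so that every copy can see copies of the tapes it depends on. We prove that covering is necessary and sufficient for general real-time simulation (Theorem 14). We also prove that a failure to cover costs all reward from some cycle onward, in a single computable environment (Theorem 15). Three consequences are the following.

- Simulating all $k$-tape transducers requires $k$ tapes that can all influence one another, however many tapes are available elsewhere.
- One shape of pipeline can replace another exactly when the stages of the second can be packed, whole and in order, into the stages of the first.
- Non-isomorphic architectures never have the same power. The $k$th level of Aanderaa's hierarchy therefore splits into at least $2^{k^2/4-O(k\log k)}$ classes.

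Throughout, a network has finitely many tapes, each one-dimensional with one head.

Section 2 defines networks and covers. Section 3 proves two lemmas, on head motion and on hashing. Section 4 constructs a randomized test, and Section 5 analyzes it and derives the results. Section 6 concludes.

## 2. Networks of Transducers

**Definition 1 (Architecture)** *An architecture is a nonempty finite set with a reflexive and transitive relation $\preceq$. We read $y'\preceq y$ as "$y'$ can influence $y$".*

**Definition 2 (Network)** *A network with architecture $F$ has a unit for each $y\in F$. A unit consists of a finite control and a two-way infinite tape, with one head and a finite alphabet. The network also has an output unit, which is a finite control without a tape.*

*In each step, an input symbol is shown to all units. Unit $y$ changes state, writes a symbol, and moves its head by at most one square. It does so as a function of the input symbol and the current states and scanned symbols of the units $y'\preceq y$. The output unit changes state and emits a symbol as a function of the input symbol and all current states and scanned symbols.*

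*In a probabilistic network, all units also see a common random symbol, drawn independently in each step from a fixed distribution on a finite set.*

Any fixed wiring of finitely many synchronous multitape transducers, with links that carry one symbol per step after a fixed delay, is a network in this sense. Take $F$ to be the set of all tapes. Put $y'\preceq y$ if a possibly empty directed path leads from the owner of $y'$ to the owner of $y$. Unit $y$ keeps in its finite control the states of all transducers from which its owner can be reached, together with the symbols in transit between them. It sees everything that it needs to update this information. The output unit does the same for the whole system.

We write $[k_1,\dots,k_m]$ for the architecture of a pipeline whose $a$th stage has $k_a\ge1$ tapes. Here $y'\preceq y$ if the stage of $y'$ is no later than that of $y$. In particular, $[k]$ is the architecture of an ordinary $k$-tape transducer. Conversely, a network with architecture $[k_1,\dots,k_m]$ can be run as a clocked pipeline with constant latency. Each stage passes on what it receives, along with its own states and scanned symbols.

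**Definition 3 (Simulation)** *A deterministic network $T$ simulates a deterministic network $M$ with latency $\lambda:\mathbb N\to\mathbb N$ if, on every input sequence and for every $t$, output number $t+\lambda(t)$ of $T$ equals output number $t$ of $M$. If $T$ is accelerated by a factor $e$, then it sees each input symbol for $e$ consecutive steps, and only the last of these steps produces an output.*

**Definition 4 (Cover)** *An architecture $F$ covers an architecture $E$ if there are pairwise disjoint nonempty sets $L_\alpha\subseteq F$, for $\alpha\in E$, such that*
$$\alpha\preceq\beta\ \text{ and }\ y\in L_\beta\quad\Longrightarrow\quad y'\preceq y\ \text{ for some }y'\in L_\alpha .$$

The elements of $L_\alpha$ are to serve as copies of $\alpha$. More than one copy can be useful. For example, an architecture in which one tape influences two otherwise unrelated tapes is covered by two disjoint copies of $[1,1]$.

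For reinforcement learning we use the setting of Gavane (2013). The perception space $\mathcal P=\mathcal O\times\mathcal R$ and the action space $\mathcal A$ are finite, with $|\mathcal O|,|\mathcal A|\ge2$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]$. In each cycle the environment produces an observation and a reward, and then the agent acts. An *agent* is a network with input alphabet $\mathcal P$ and output alphabet $\mathcal A$ that takes one step per cycle. Given a positive summable discount function $\gamma$, its *value* is the expectation of $\sum_j\gamma(j)r_j$, where $r_j$ is the reward in cycle $j$.

## 3. Head Motion and Hashing

The first lemma says that a head moves at a nearly constant velocity on most time intervals, provided that the length of the interval is also random. This is a standard form of quantitative differentiation (see Cheeger, 2012). It takes the place of the overlap argument of Aanderaa (1974). Okechukwu (2027) uses the same orthogonal decomposition of head motion to obtain an upper bound.

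**Definition 5 (Straightness)** *Fix $\varepsilon\in(0,1)$ and integers $b\ge2/\varepsilon$ and $D,N\ge1$. A random interval of $[0,b^DN]$ is obtained by choosing a depth $j$ uniformly from $\{0,\dots,D-1\}$, dividing $[0,b^DN]$ into $b^j$ equal intervals, and choosing one of them uniformly.*

*A function $f$ is straight on an interval $I$ of length $\ell$ if, throughout $I$, it differs by at most $\varepsilon\ell$ from its chord over $I$. Its speed on $I$ is the absolute value of the slope of this chord.*

**Lemma 6** *A fixed 1-Lipschitz function fails to be straight on a random interval with probability at most $4/(\varepsilon^2D)$.*

**Proof** Let $v_I$ be the slope of the chord over $I$. Let $\sigma_I^2$ be the mean of $(v_{I'}-v_I)^2$ over the $b$ equal subintervals $I'$ of $I$. Let $a_j\in[0,1]$ be the mean of $v_I^2$ over the intervals of depth $j$. Since $v_I$ is the mean of the $v_{I'}$, the mean of $\sigma_I^2$ at depth $j$ is $a_{j+1}-a_j$. Hence $\mathbb E\,\sigma_I^2\le1/D$.

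At the endpoints of the subintervals, the function differs from its chord by at most $(\ell/b)\sum_{I'}|v_{I'}-v_I|\le\ell\sigma_I$. The difference is 2-Lipschitz, and every point of $I$ is within $\ell/(2b)$ of such an endpoint. So the difference is at most $\ell(\sigma_I+\varepsilon/2)$ throughout $I$. A failure of straightness therefore implies $\sigma_I>\varepsilon/2$, and Markov's inequality gives the bound. ■

The second lemma says that a short summary of many random words reveals little about a hash of one of them. This is the sample-then-extract principle of Nisan and Zuckerman (1996) and Vadhan (2004). Distances between distributions are total variation distances, logarithms are binary, and matrix arithmetic is modulo 2.

We use the leftover hash lemma (Håstad et al., 1999) in the following form. Suppose that $X\in\{0,1\}^B$ takes no value with probability above $p$, and that $Y$ is an independent uniform $m\times B$ binary matrix. Then $(Y,YX)$ is within $\frac12\sqrt{2^mp}$ of $(Y,U)$. Here and below, $U$ is a uniform string of the appropriate length, independent of everything else.

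**Lemma 7** *Let $B$ be a positive multiple of 4. Let $X_1,\dots,X_w\in\{0,1\}^B$, an index $r\in\{1,\dots,w\}$, and a $(B/4)\times B$ binary matrix $Y$ be uniform and independent. Let $Z$ be a function of $X_1,\dots,X_w$ with at most $2^{\zeta Bw}$ values. Then $(Z,r,Y,YX_r)$ is within $2\zeta+10/B$ of $(Z,r,Y,U)$.*

**Proof** By subadditivity of entropy,
$$H(X_r\mid Z,r)\ \ge\ H(X_1,\dots,X_w\mid Z)/w\ \ge\ (1-\zeta)B .$$
Given $(Z,r)$, call a value of $X_r$ *heavy* if its conditional probability exceeds $2^{-B/2}$. There are at most $2^{B/2}$ heavy values. If $X_r$ is heavy with probability $p$, then
$$H(X_r\mid Z,r)\le1+pB/2+(1-p)B,$$
so $p\le2\zeta+2/B$.

Replace $X_r$ by a fresh uniform word whenever it is heavy. This changes the joint distribution by at most $p$. Afterwards no value has conditional probability above $2^{1-B/2}$. The leftover hash lemma, applied for each value of $(Z,r)$, bounds the remaining distance by $2^{-B/8}\le8/B$. ■

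## 4. A Test for Architectures

Fix an architecture $E$, and number its elements $1,\dots,K$ in any order.

**Definition 8 (Programmable Network)** *The network $M_E$ has architecture $E$. Each unit has tape alphabet $\{0,1\}$, and its state is a two-bit register. The output unit has one state and emits bits. An instruction consists of a transition table for each unit $\beta$, indexed by the registers and scanned symbols of the units $\alpha\preceq\beta$, and an output table indexed by all registers and scanned symbols. The input alphabet of $M_E$ is the finite set of instructions. In each step, $M_E$ applies the tables that it is given.*

The test is a random sequence of instructions that ends with $M_E$ reporting one bit. It proceeds in rounds. In each round the units record random words at very different rates, as in Aanderaa (1974), until one unit is told to turn back and fetch an earlier word. The command to turn is encrypted with a key held by that unit. A hash of the fetched word is then added to the key of every unit that it can influence.

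A part of a simulating network that misses the fetched word cannot decipher the later commands to those units. The rounds get rapidly shorter, so it has no time to recover the word afterwards. Deriving keys from public randomness that an observer cannot fully consult is the idea of the bounded-storage model (Maurer, 1992). Here the observer may store everything, and is limited only by the distance its heads can travel.

The test has integer parameters $c,\Delta\ge1$. Define, in this order,
$$n=2cK(cK+1),\qquad \delta=\frac1{6c^2n^2},\qquad R=\frac{512c^3}{\delta},\qquad \varepsilon=\frac1{4R^{K+1}},$$
$$b=\frac2\varepsilon,\qquad D=\frac4{\varepsilon^2\delta},\qquad G=b^D,\qquad B=4K(n+1)G .$$
All of these except $\delta$ and $\varepsilon$ are integers. The bound in Lemma 6 is now $\delta$. The bound in Lemma 7 is at most $\delta$ when $\zeta=\delta/4$, since $B\ge R\ge20/\delta$.

A *word* has $B$ bits. Each $\alpha\in E$ has a *key* $\kappa_\alpha$, made of $n+1$ segments $\kappa_{\alpha,1},\dots,\kappa_{\alpha,n+1}$ of $G$ bits each. A string $u$ of $B/4$ bits is regarded as $K$ blocks $u_\alpha$, each as long as a key.

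The tapes of $M_E$ are divided into *records* of $2B$ squares. The first half of a record begins with a key, and the second half holds a word. Between routines, each head rests on the first square of its *current* record. Round $\rho$ has a time scale $N_\rho$, chosen below.

Each of the following routines is a sequence of instructions that depends only on $E,c,\Delta$ and the displayed arguments.

- **Reset.** Every unit begins a record at its head position and writes the zero key there. This takes $O(B)$ instructions.

- **Spread$(\rho)$.** Every unit copies the key in its current record into the next $GN_\rho$ records, carrying one bit at a time in its register, and returns. This takes $O(B^2GN_\rho)$ instructions.

- **Beat$(\rho,t,x,(g_\alpha)_{\alpha\in E})$,** where $x$ is a word and the $g_\alpha$ are bits. Unit $\alpha$ reads bit $\lceil t/N_\rho\rceil$ of $\kappa_{\alpha,\rho}$ and stores its sum with $g_\alpha$, modulo 2, in its register. If the sum is 1, the unit moves back one record. If the sum is 0 and $R^\alpha$ divides $t$, it moves forward one record and writes $x$ there. Otherwise it stays. Reading takes at most $B$ instructions, moving takes $2B$, and writing takes at most $4B$. We pad the routine to exactly $8B$ instructions.

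- **Update$(i,Y)$,** where $Y$ is a $(B/4)\times B$ matrix. Let $x$ be the word in the current record of unit $i$, and let $u=Yx$. Unit $i$ computes the bits of $u$ in its register, with one sweep over $x$ for each bit. Every unit $\beta$ with $i\preceq\beta$ reads the bits of $u_\beta$ from that register and adds them to the key in its own current record. We pad the routine to a fixed length $O(B^2)$.

- **Report.** Every unit $\alpha$ loads the first bit of $\kappa_{\alpha,n+1}$, in $O(B)$ instructions. The network then outputs the sum of these bits modulo 2 in each of $\Delta$ further instructions.

**Algorithm 1** Test$(c,\Delta)$

1. Set all keys to zero and issue Reset.
2. For $\rho=1,\dots,n$, with $N:=N_\rho$:
   - (a) Draw independently: uniform words $x_1,\dots,x_{GN}$, a random interval $I=[t_0,t_0+\ell]$ of $[0,GN]$, a uniform $i\in E$, and a uniform $(B/4)\times B$ matrix $Y$.
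   - (b) Put $w:=\ell/(4R^i)$ and draw $d$ uniformly from $\{w,\dots,2w-1\}$.
   - (c) Put $t_1:=t_0+\ell/4$, $\ t_2:=t_0+\ell/2$, and $t_3:=t_2+d$.
   - (d) Put $C_i:=\kappa_{i,\rho}\oplus0^{t_2/N}1^{G-t_2/N}$, and $C_\alpha:=\kappa_{\alpha,\rho}$ for $\alpha\ne i$.
   - (e) Issue Spread$(\rho)$.
   - (f) For $t=1,\dots,t_3$, issue Beat$(\rho,t,x_t,(g_\alpha))$, where $g_\alpha$ is bit $\lceil t/N\rceil$ of $C_\alpha$.
   - (g) Issue Update$(i,Y)$. Put $u:=Yx_{t_2-dR^i}$, and $\kappa_\beta:=\kappa_\beta\oplus u_\beta$ for every $\beta$ with $i\preceq\beta$.
3. Issue Report. The *answer* is the sum modulo 2 of the first bits of the segments $\kappa_{\alpha,n+1}$.

We call the random choices in (a) and (b) the *draws* of the round, and write $i_\rho$ and $I_\rho$ when the round matters. Both $t_0$ and $\ell$ are multiples of $bN=8R^{K+1}N$. Hence $w$, $t_1$ and $t_2/N$ are integers, $w\ge N$, and $t_3\in I$.

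The network $M_E$ reports the answer correctly from any starting configuration. Indeed, up to beat $t_2$ every unit deciphers 0 and advances at its own rate, through records that contain its key. After beat $t_2$, unit $i$ alone deciphers 1. It retreats $d$ records, to the one that holds $x_{t_2-dR^i}$. So Update changes the stored keys exactly as in (g). As $d$ varies, $t_2-dR^i$ ranges over the $w$ multiples of $R^i$ in $(t_0,t_1]$.

It remains to choose the time scales. Compute an $N_*$ such that
$$c+c^2+3c\log(16cBGN+1)\le\delta BN/8\qquad\text{for all }N\ge N_*. \tag{1}$$
Define $N_n,\dots,N_1$ in this order. Let $N_\rho$ be the larger of $N_*$ and the number of instructions that would follow the last beat of round $\rho$ if every later round $\rho'$ had all $GN_{\rho'}$ beats. For fixed $E$ and $c$, induction gives $N_\rho=O(\Delta)$. Thus the whole test has $O(\Delta)$ instructions.

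We analyze the test against a slightly more general kind of network.

**Definition 9 (Candidate)** *A $c$-bounded candidate is a deterministic network with at most $c$ tapes, at most $2^c$ symbols per tape, and at most $2^c$ joint states of its units, including the output unit. It sees each instruction for a fixed number $e\le c$ of steps. Its starting configuration is arbitrary but fixed, and its transition and output functions may depend arbitrarily on the step number.*

## 5. Theoretical Results

**Theorem 10** *Suppose that $F$ does not cover $E$, and run Test$(c,\Delta)$ on a $c$-bounded candidate with architecture $F$. Any guess that is a function of the length of the test and the candidate's outputs during the last $\Delta$ instructions equals the answer with probability at most $1/2+1/c$.*

The idea of the proof is that a head can get back to the requested word only if it has moved at about the right speed and turns at about the right time. The first requirement assigns each head to at most one element of $E$. The second can be met reliably only by a head that is influenced by heads which kept up in the relevant earlier rounds. So the sets of eligible heads keep shrinking unless they contain a cover. Eventually there is a round in which no head keeps up, and the answer is lost.

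We first set up notation and prove three lemmas. Fix the candidate, and put $\Lambda=8cB$. Within a round, measure time in beats, so that time $t$ is the end of beat $t$ and steps are evenly spaced. The *trajectory* of a unit is its head position divided by $\Lambda$, interpolated linearly. Trajectories are 1-Lipschitz. We apply the terms "straight" and "speed" to a unit through its trajectory.

Besides the actual run of the candidate in round $\rho$, we consider two hypothetical runs. Each starts from the actual configuration at time 0, uses the words of the round, and lasts all $GN$ beats.

- The *extended run* uses the actual strings $C_\alpha$. It agrees with the actual run up to time $t_3$.
- The *forward run* uses $C_\alpha=\kappa_{\alpha,\rho}$ for every $\alpha$. It agrees with the actual run up to time $t_2$. It is determined by the earlier draws and the words of the round, so it is independent of $(I,i)$.

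Put $z=\Lambda\ell/R^{i+1}$. In the actual run, call a square *buried* if the head of its tape visits it during $[t_0,t_1]$ and is more than $z$ squares from it at time $t_1$. Say that a unit *tracks* in the round if, at some step in $[t_1,t_3]$, its head is within $\Lambda N$ squares of a buried square of its tape.

**Lemma 11** *Suppose that unit $y$ tracks in a round. Then:*

*(a) it is not straight on $I$ in the extended run;*

*(b) if it is straight on $I$ in the forward run, then its speed there lies in $(2R^{-i-1},\,2R^{-i}]$.*

**Proof** Let $f$ be the actual trajectory, and measure all positions in units of $\Lambda$ squares. We have
$$z/\Lambda=\ell R^{-i-1}\ge4\varepsilon\ell,\qquad N\le\ell/b=\varepsilon\ell/2 .$$
Suppose that $f$ is within $\varepsilon\ell$ of a linear function of slope $v$ on $[t_0,t']$, where $t'\in\{t_2,t_3\}$. By reflection, assume $v\ge0$. Then $f\le f(t_1)+2\varepsilon\ell$ on $[t_0,t_1]$, so every buried square lies below $f(t_1)-4\varepsilon\ell$. Consequently $y$ does not track if
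$$f(t)\ge f(t_1)-2\varepsilon\ell\qquad\text{for all }t\in[t_1,t_3]. \tag{2}$$
We also have
$$f(t)\ge f(t_1)+v(t-t_1)-2\varepsilon\ell\qquad\text{for all }t\in[t_1,t']. \tag{3}$$

If $y$ is straight in the extended run, we may take $t'=t_3$. Then (3) implies (2), which proves (a).

If $y$ is straight in the forward run, we may take $t'=t_2$ and let $v$ be its speed there. If $v\le2R^{-i-1}$, then on $[t_0,t_1]$ we have $|f(t)-f(t_1)|\le v\ell/4+2\varepsilon\ell\le z/\Lambda$, so nothing is buried. If $v>2R^{-i}$, then (3) gives the inequality in (2) up to time $t_2$, and also gives $f(t_2)\ge f(t_1)+2w-2\varepsilon\ell$. Since $f$ is 1-Lipschitz and $t_3-t_2<2w$, (2) holds. This proves (b). ■

Call $F'\subseteq F$ *closed* if $y'\preceq y\in F'$ implies $y'\in F'$. The units of a closed set run without reference to the others.

The *view* of a closed set $F'$ in round $\rho$ is $\bot$ if some unit of $F'$ tracks in that round. Otherwise it consists of the states of these units at time $t_3$ and the contents of the squares within $\Lambda N$ of their heads, indexed relative to the heads. If $F'=F$, a view other than $\bot$ also includes the state of the output unit. Define
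$$\Omega=(\text{the draws of all earlier rounds},\ I,\ i,\ d,\ \text{the view of }F').$$

The tuple $\Omega$ determines the step number at time $t_3$, and the keys as they stand before the update. A head moves at most $cN\le\Lambda N$ squares in $N$ instructions. We therefore have the following property.

> $(*)$ If the view is not $\bot$, then $\Omega$ and any sequence of at most $N_\rho$ further instructions determine the head movements of $F'$ during those instructions. If $F'=F$, they also determine the outputs.

**Lemma 12** *For every closed set and every round, $(\Omega,Y,u)$ is within $\delta$ of $(\Omega,Y,U)$.*

**Proof** Let $X$ be the list of the $w$ words $x_t$ such that $t_0<t\le t_1$ and $R^i$ divides $t$. Condition on the earlier draws, on $I$ and $i$, and on all other words of the round. This fixes the configuration at time $t_0$ and the instructions for each beat after $t_1$. The variables $X$, $d$ and $Y$ remain uniform and independent. The string $u$ is $Y$ times the member of $X$ selected by $d$.

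Let $Z$ record the joint state at time $t_1$ and, for every tape, the following data:

- the head position at time $t_1$;
- the two endpoints of the interval visited during $[t_0,t_1]$;
- the contents, at time $t_1$, of the $2z+1$ squares centered on the head.

Then $Z$ is a function of $X$. The logarithm of its number of values is at most
$$c+3c\log(2\Lambda\ell+1)+c^2(2z+1).$$
Here $2c^2z=64c^3Bw/R=\delta Bw/8$. By (1), together with $\ell\le GN$ and $N\le w$, the other terms sum to at most $\delta Bw/8$. Lemma 7 with $\zeta=\delta/4$ shows that $(Z,d,Y,u)$ is within $\delta$ of $(Z,d,Y,U)$.

We claim that $(Z,d)$ determines the view. It determines which squares are buried. It also determines the contents of every other square at time $t_1$, because such a square is either recorded in $Z$ or unchanged since $t_0$. Starting from these data, run the units of $F'$ from time $t_1$. If a head comes within $\Lambda N$ of a buried square by time $t_3$, stop: the view is $\bot$. No buried square has been read before that point. Otherwise the run reaches $t_3$, and all the squares in the view are known. This proves the claim.

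Applying a function cannot increase distance, and averaging over the conditioning completes the proof. ■

**Lemma 13** *Fix rounds $\rho'<\rho$ and a unit $y$. With probability at most $2\delta$, all three of the following hold:*

- *$i_{\rho'}\preceq i_\rho$;*
- *no unit $y'\preceq y$ tracks in round $\rho'$;*
- *$y$ is not straight on $I_\rho$ in the extended run of round $\rho$.*

**Proof** Take $F'=\{y':y'\preceq y\}$, and let $\Omega,Y,u$ refer to round $\rho'$. After the beats of that round, Algorithm 1 uses its words only through $u$. Consider the instructions from that point to the end of the extended run of round $\rho$. They are a function of $(\Omega,Y,u)$ and the later draws, and there are at most $N_{\rho'}$ of them.

By $(*)$, we can decide whether the event occurs from the same data. If the view is $\bot$, it does not occur. Otherwise we generate these instructions and run $F'$ from its view. The later draws are independent of $(\Omega,Y,u)$. By Lemma 12, using $U$ in place of $u$ in this procedure changes the probability of the event by at most $\delta$.

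Make this replacement, and write $i=i_\rho$. Condition on the following:

- $\Omega$, $Y$, and the draws of the rounds strictly between $\rho'$ and $\rho$;
- the words of round $\rho$, and $i$;
- all bits of $U$ except segment $\rho$ of the block $U_i$.

We may assume that the view is not $\bot$ and that $i_{\rho'}\preceq i$. Segment $\rho$ of the keys does not enter the instructions before the beats of round $\rho$, so those instructions are fixed. The strings $C_\alpha$ of round $\rho$ are also fixed for $\alpha\ne i$.

The segment $\kappa_{i,\rho}$ is a fixed string plus the unconditioned segment of $U$. It is therefore uniform and independent of $I_\rho$. Hence $C_i$ is independent of $I_\rho$. Conditioning also on $C_i$ fixes the trajectory of $y$ in the extended run, up to translation, and leaves $I_\rho$ a random interval. By Lemma 6, the conditional probability of the event is at most $\delta$. ■

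**Proof of Theorem 10** Call an outcome *exceptional* in either of two cases: some unit fails to be straight on $I_\rho$ in the forward run of some round $\rho$, or the event of Lemma 13 occurs for some $\rho',\rho,y$. By Lemmas 6 and 13,
$$\Pr[\text{exceptional}]\le nc\delta+\tbinom n2\,c\cdot2\delta\le2n^2c\delta. \tag{4}$$

*Eligible units.* Define subsets of $F$ by induction on $\rho$.

- $S^\rho_\alpha$ consists of the units $y$ such that, for every $\rho'<\rho$ with $i_{\rho'}\preceq\alpha$, some $y'\preceq y$ lies in $Q^{\rho'}$.
- $L^\rho_\alpha$ consists of the units in $S^\rho_\alpha$ whose speed on $I_\rho$ in the forward run of round $\rho$ lies in $(2R^{-\alpha-1},2R^{-\alpha}]$.
- $Q^\rho=L^\rho_{i_\rho}$.

On a non-exceptional outcome, every unit that tracks in round $\rho$ belongs to $Q^\rho$. We prove this by induction on $\rho$. Let $y$ track in round $\rho$. By Lemma 11(a), it is not straight in the extended run. The event of Lemma 13 does not occur, so for each $\rho'<\rho$ with $i_{\rho'}\preceq i_\rho$, some $y'\preceq y$ tracked in round $\rho'$. By induction, $y'\in Q^{\rho'}$. Thus $y\in S^\rho_{i_\rho}$, and Lemma 11(b) gives $y\in Q^\rho$.

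*The eligible sets shrink.* The sets $S^\rho_\alpha$ are nonincreasing in $\rho$. By transitivity, $S^\rho_\beta\subseteq S^\rho_\alpha$ whenever $\alpha\preceq\beta$. For fixed $\rho$, the sets $L^\rho_\alpha$ are pairwise disjoint.

Call $\alpha$ *useful* in round $\rho$ if $L^\rho_\alpha$ is empty, or if some $y\in S^\rho_\alpha$ has no $y'\preceq y$ in $L^\rho_\alpha$. A useful $\alpha$ always exists. Otherwise all the $L^\rho_\alpha$ are nonempty, and for $\alpha\preceq\beta$ every
$$y\in L^\rho_\beta\subseteq S^\rho_\beta\subseteq S^\rho_\alpha$$
has some $y'\preceq y$ in $L^\rho_\alpha$. Then $F$ would cover $E$.

The useful elements are determined by the earlier draws, the words of round $\rho$, and $I_\rho$. The index $i_\rho$ is uniform and independent of these. So, given the earlier draws, $i_\rho$ is useful with probability at least $1/K$. When it is useful, either $Q^\rho$ is empty or $S^{\rho+1}_{i_\rho}$ is strictly smaller than $S^\rho_{i_\rho}$.

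Let $\tau$ be the first round for which $Q^\tau$ is empty, with $\tau=\infty$ if there is none. Since $\sum_\alpha|S^1_\alpha|\le cK$, at most $cK+1$ rounds $\rho\le\min(\tau,n)$ have $i_\rho$ useful. The event $\tau\ge\rho$ depends only on draws before round $\rho$. Taking expectations,
$$cK+1\ \ge\ \frac1K\sum_{\rho=1}^n\Pr[\tau\ge\rho]\ \ge\ \frac nK\Pr[\tau=\infty].$$
Hence $\Pr[\tau=\infty]\le1/(2c)$. With (4), this gives
$$\Pr[\text{in every round some unit tracks}]\le\frac1{2c}+2n^2c\delta. \tag{5}$$

*A missed round hides the answer.* Let $A_\rho$ be the event that $\rho$ is the first round in which no unit tracks. Take $F'=F$, and let $\Omega,Y,u$ refer to round $\rho$. The tuple $\Omega$ determines whether $A_\rho$ occurs. By $(*)$, on $A_\rho$ both the guess and the answer are functions of $(\Omega,Y,u)$ and the later draws.

Consider flipping the first bit of segment $n+1$ of $u_{i_\rho}$ in the arguments of these functions. This flips the answer. It does not change the guess, because segment $n+1$ never enters the instructions. If $u$ were replaced by $U$, the guess would therefore be right with probability exactly $1/2$ on $A_\rho$. By Lemma 12,
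$$\Pr[A_\rho\text{ and the guess is right}]\le\tfrac12\Pr[A_\rho]+\delta .$$
Summing over $\rho$ and adding (5), the probability of a right guess is at most
$$\frac12+n\delta+\frac1{2c}+2n^2c\delta\ \le\ \frac12+\frac1{2c}+3n^2c\delta\ =\ \frac12+\frac1c .\qquad■$$

We can now classify architectures.

**Theorem 14** *For architectures $E$ and $F$, the following are equivalent.*

*(a) $F$ covers $E$.*

*(b) Every deterministic network with architecture $E$ is simulated with zero latency by a deterministic network with architecture $F$.*

*(c) $M_E$ is simulated with some latency $\lambda(t)=o(t)$ by a deterministic network with architecture $F$, accelerated by some constant factor.*

**Proof** Assume (a). Let each unit $y\in L_\beta$ run a copy of unit $\beta$. When it needs the state and scanned symbol of another unit $\alpha\preceq\beta$, it reads them from a fixed $y'\in L_\alpha$ with $y'\preceq y$. By induction on time, every copy has the same configuration as its original. The output unit reads one copy of each unit. This proves (b), which implies (c).

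Assume (c), and suppose that (a) fails. Choose $c\ge3$ so that the simulator is a $c$-bounded candidate. The length $J$ of Test$(c,\Delta)$ is always $O(\Delta)$. So for large $\Delta$ we have $\lambda(t)<\Delta$ for all $t\le J$. The network $M_E$ outputs the answer at instruction $t=J-\Delta+1$, and hence the simulator outputs it at instruction $t+\lambda(t)\le J$. This gives a guess that is always right, contradicting Theorem 10. ■

The same boundary separates agents that are always rewarded from agents that eventually never are.

**Theorem 15** *For each architecture $E$ there is a computable environment $\mu_E$, which is a probability measure, such that the following hold for every architecture $F$.*

*(a) If $F$ covers $E$, then some deterministic agent with architecture $F$ receives reward 1 in every cycle.*

*(b) Otherwise, every deterministic or probabilistic agent with architecture $F$ almost surely receives reward 0 in all but finitely many cycles. In particular, its value is strictly suboptimal for every positive summable discount function.*

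The environment administers tests with growing parameters. It needs no knowledge of the agent, because Theorem 10 holds from every starting configuration.

**Proof** Encode the instructions of $M_E$ as observation sequences of a fixed length $e$. Read one designated action as the bit 1, and every other action as 0.

The environment runs in epochs $s=1,2,\dots$. In epoch $s$ it presents $s$ independent copies of Test$(s,s)$. The agent *passes* the epoch if its action in the last cycle of each test is the answer to that test. The reward is 1 throughout epoch 1. Throughout epoch $s+1$, the reward is 1 if the agent passed epoch $s$, and 0 otherwise.

The probability of any $t$ perceptions, given the actions, is a rational number. It can be computed by enumerating the draws of the first $t$ epochs. Thus $\mu_E$ is a computable measure.

An agent with architecture $E$ can collect each code word in its finite controls and execute the instruction when the last symbol arrives. It passes every epoch. Theorem 14 transfers this agent to every covering architecture, which proves (a).

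For (b), fix an agent and a test in epoch $s$. Condition on all the agent's random symbols and on the draws of all earlier tests. The starting configuration and the rewards during the test are then fixed, while the draws of the test keep their distribution. The agent is therefore a candidate. It is $s$-bounded once $s$ exceeds a constant that depends only on the agent and $e$.

For such $s\ge4$, Theorem 10 bounds the conditional probability of a right answer by $3/4$. So the agent passes epoch $s$ with probability at most $(3/4)^s$. By the Borel–Cantelli lemma, it almost surely passes only finitely many epochs. Its discounted reward is then almost surely less than $\sum_j\gamma(j)$, which is the value of the agent in (a). ■

The separation is not caused by the time a signal takes to cross a pipeline. The agent in (a) can hold each answer in epoch $s$ for $s$ instructions. Delaying all its actions by a constant would cost it only finitely many epochs.

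It remains to read off what covering means in particular cases. By Theorems 14 and 15, each statement below applies both to simulation and to reward.

**Corollary 16** *The pipeline $[h_1,\dots,h_{m'}]$ covers $[k_1,\dots,k_m]$ if and only if there is a nondecreasing map $\varphi:\{1,\dots,m\}\to\{1,\dots,m'\}$ such that $\sum_{a:\varphi(a)=j}k_a\le h_j$ for every $j$.*

**Proof** Given $\varphi$, assign the tapes of each stage $a$ to tapes of stage $\varphi(a)$, using no tape twice. This is a cover by singletons.

Conversely, take a cover. Let $\varphi(a)$ be the first stage that contains a copy of some tape of stage $a$, and let $y$ be such a copy. Every tape of a stage $a'\le a$ has a copy $y'\preceq y$. Hence $\varphi(a')\le\varphi(a)$. For $a'=a$, minimality puts $y'$ in stage $\varphi(a)$ itself. So that stage contains copies of all $k_a$ tapes of stage $a$. Since the sets of copies are disjoint, the inequalities follow. ■

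For example, $[1,2]$ and $[2,1]$ are incomparable. Also, $[3,1,\dots,1]$ cannot replace $[2,2]$, however many one-tape stages it has.

**Corollary 17** *Let $E$ and $F$ be architectures.*

*(a) $F$ covers $[k]$ if and only if it has $k$ elements that all influence one another.*

*(b) $F$ covers the pipeline of $k$ one-tape stages if and only if it has distinct elements $y_1\preceq\dots\preceq y_k$.*

*(c) $E$ and $F$ cover each other if and only if they are isomorphic.*

**Proof** Each condition is clearly sufficient.

For necessity in (a), choose a copy $y$ that is minimal under $\preceq$ among all copies. Each of the $k$ tapes has a copy $y'\preceq y$, and minimality gives $y\preceq y'$.

For (b), start from a copy of the last tape and apply Definition 4 a total of $k-1$ times.

For (c), mutual covering gives $|E|=|F|$, so all sets of copies are singletons. Each cover is then a bijection that preserves $\preceq$. The two relations therefore contain equally many pairs, and each of these bijections is an isomorphism. ■

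Part (a) answers the question in the introduction. For $k\ge2$, one $k$-tape agent is always rewarded in $\mu_{[k]}$, while every pipeline of $(k-1)$-tape transducers is almost surely rewarded only finitely often.

For the count stated in the introduction, divide $k$ tapes into two nearly equal groups and allow an arbitrary set of influences from the first group to the second. This gives $2^{\lfloor k^2/4\rfloor}$ architectures, at least $2^{\lfloor k^2/4\rfloor}/k!$ of which are pairwise non-isomorphic. By part (c) and Theorem 14, they compute different classes of input-output functions.

## 6. Conclusion

For finite networks of linear single-head tapes, one architecture can replace another in real time only when it can run copies of the other's tapes directly. Pipelining makes the number of tapes in an agent easy to increase, but it does not substitute for mutual influence among them. The parallel processing capability considered by Gavane (2013) thus depends on the whole relation of influence between tapes.

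Like the original tape hierarchy for agents, Theorem 15 concerns a particular environment. It does not order architectures by the intelligence measure itself. The gap in discounted value also depends on the agent, since a finite automaton can imitate an optimal agent for any fixed number of cycles. The constants in the test are very large, and we have not tried to reduce them. We leave open the classification for multidimensional tapes and for latency proportional to the elapsed time.
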